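# Variables and linear combinations whose ROC curves do not depend on the cutting point of a continuous gold standard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a continuous gold standard is dichotomized, the ROC curve of a diagnostic variable usually changes with the cutting point. We ask when it does not. For a single variable, we give a necessary and sufficient condition for a curve to be the ROC curve at every cutting point. Every concave curve qualifies, and it determines the copula. For several variables, we require the same invariance of every linear combination, and the answer becomes rigid. If the variables have finite means and their combinations are unimodal, invariance with proper ROC curves is possible in exactly one case: there are two variables and, up to an affine map, they are two coordinates of a uniform point on a sphere. The conclusion fails in every dimension if the first moment is replaced by any lower moment. It also fails for bounded variables if the curves are only required not to cross the diagonal.

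*Keywords:* ROC curve, Gold standard, Linear combination, Copula, Radon transform

## 1. Introduction

An ROC curve compares a diseased group with a control group. In many studies these groups are obtained by cutting a continuous gold standard $Z$ at a point $c$, and a different cutting point gives a different curve. For example, if a variable and $Z$ are bivariate normal with correlation $0.5$, the area under the curve (AUC) is $0.73$ at the median and tends to one in either tail.

Wang and Chang (2011) responded by averaging over $c$, which gives their index $AUC_I=\int AUC(c)f_c(c)\,dc$ for a weight function $f_c$. Extending Su and Liu (1993), they showed that under joint normality the best linear combination of variables does not depend on $c$, although its ROC curve does. This leads to our question. For which joint distributions is the curve itself free of $c$, for one variable or for all linear combinations at once?

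The dependence on $c$ has received much attention. Brenner and Gefeller (1997) studied how sensitivity and specificity vary with prevalence for continuous traits. The family of curves indexed by $c$ is the time-dependent ROC curve of Heagerty et al. (2000) and the ROC movie of Gneiting and Walz (2022). Obuchowski (2006) proposed an index that needs no cutting point. Walz et al. (2025, Example 2.7) gave a dependent pair whose AUC equals $1/2$ at every cutting point. The closest earlier work is the family of Plackett (1965), whose constant odds ratio makes the whole curve free of $c$. We are not aware of an earlier description of all such curves, or of any result for linear combinations.

In this paper, we solve the problem for one variable without regularity assumptions (Theorem 2.1). Our main result, Theorem 3.1, concerns linear combinations. Among integrable distributions with unimodal combinations, exactly one affine class admits a gold standard for which all curves are proper and free of $c$, and this class is two-dimensional. No model for the dependence of $Z$ on the variables is assumed.

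Section 2 treats a single variable, and Section 3 treats linear combinations. Illustrations and a discussion follow in Sections 4 and 5. The longer proofs are in the Appendices.

## 2. Cut-invariant ROC Curves of a Single Variable

Let the variable $Y$ and the gold standard $Z$ have continuous distribution functions. Put $U=1-F_Y(Y)$, $V=1-F_Z(Z)$ and $C(u,v)=P(U\le u,V\le v)$. A cutting point corresponds to a prevalence $v=P(Z>c)\in(0,1)$, and the diseased group is $\{V\le v\}$. When a fraction $u$ of all subjects tests positive, the false and true positive rates are

$$x=\frac{u-C(u,v)}{1-v},\qquad y=\frac{C(u,v)}{v},\qquad\text{so that}\quad u=(1-v)x+vy. \tag{1}$$

As $u$ runs over $[0,1]$, the point $(x,y)$ traces the ROC curve $\Gamma_v$. We call $(Y,Z)$ **cut-invariant** if $\Gamma_v$ is the same curve for all $v\in(0,1)$.

A candidate curve $\Gamma$ is a path $(x(t),y(t))$, $0\le t\le1$, where $x$ and $y$ are nondecreasing from $0$ to $1$ and $x+y=2t$. Vertical and horizontal pieces are allowed. The slope $\lambda=y'/x'\in[0,\infty]$ exists almost everywhere. On each maximal interval where $y\ne x$, fix a point $t_0$ and define

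$$\Lambda(t)=\log\lambda(t)-\int_{t_0}^t\frac{(\sqrt{x'}+\sqrt{y'})^2}{y-x}\,ds\ \in[-\infty,\infty].$$

**Theorem 2.1.** *There is a cut-invariant pair with ROC curve $\Gamma$ if and only if, off a null set, $\Lambda$ is nonincreasing on each interval where $y>x$ and nondecreasing on each interval where $y<x$. The copula is then unique, and is given by*

$$C\big((1-v)x(t)+vy(t),\,v\big)=v\,y(t). \tag{2}$$

*In particular, every concave ROC curve belongs to exactly one cut-invariant copula.*

(The proof is given in Appendix A.)

**Remark 2.2.** For a twice continuously differentiable curve $y=R(x)$ with $R'>0$, the condition reads

$$(R-x)\,R''\le R'\,(1+\sqrt{R'})^2. \tag{3}$$

We will also use the vertical distance from the diagonal,

$$w(u,v)=y-x=\frac{C(u,v)-uv}{v(1-v)},$$

which is locally Lipschitz for $0<v<1$. For a cut-invariant pair, (2) shows that $w$ is constant along each line $u=x(t)+v\{y(t)-x(t)\}$. The slope $du/dv$ of this line is $w$ itself. Hence $w$ solves the inviscid Burgers equation

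$$\partial_vw+w\,\partial_uw=0\quad\text{almost everywhere.} \tag{4}$$

### 2.1. Exchanging the Variable and the Gold Standard

Plackett's copula with odds ratio $\psi\in(0,\infty)$ is defined by $y(1-x)=\psi\,x(1-y)$ for all $(u,v)$. It is singled out among the copulas (2) as follows.

**Theorem 2.3.** *Both $(Y,Z)$ and $(Z,Y)$ are cut-invariant if and only if $C$ is a Plackett copula or a Fréchet–Hoeffding bound.*

**Proof of Theorem 2.3.** These copulas are symmetric and cut-invariant. Conversely, let $(x^*,y^*)$ be the point on the curve of $(Z,Y)$ with $x^*+y^*=1$. If $x^*=0$, then $C(u,u)=u$ for all $u$. If $x^*=1$, then $C(u,1-u)=0$ for all $u$. These cases give the two bounds.

Otherwise, take any $(x,y)$ on the curve of $(Y,Z)$. The segments $u=(1-v)x+vy$ and $v=(1-u)x^*+uy^*$ meet in the unit square, at a point with $0<v<1$. Computing the diagonal products of the $2\times2$ table at this point in both ways gives

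$$v(1-v)\,y(1-x)=u(1-u)\,y^{*2},\qquad v(1-v)\,x(1-y)=u(1-u)\,x^{*2}.$$

Thus $y(1-x)=(y^*/x^*)^2\,x(1-y)$. ∎

The two families of segments are the rulings of the surfaces of constant odds ratio described by Fienberg and Gilbert (1970).

## 3. Linear Combinations of Variables

Let $X\in\mathbb R^p$ with $p\ge2$, and assume throughout that $l^TX$ has a continuous distribution for every $l\neq0$. We call $(X,Z)$ an **invariant system** if $X$ and $Z$ are not independent and $(l^TX,Z)$ is cut-invariant for every $l\ne0$.

The system is **proper** if each of these curves is either the diagonal or the graph of a strictly concave or strictly convex function. We then write the curve of $l^TX$ as $y=x+d_l(x)$. Convex curves must be allowed, since they arise on replacing $l$ by $-l$. In a nonsingular joint normal model, every curve has one of these three shapes at each cutting point.

### 3.1. A Proper Invariant System with Two Variables

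Let $S=(S_1,S_2,S_3)$ be uniform on the unit sphere and put $X=(S_1,S_2)$. Its density is

$$\frac1{2\pi\sqrt{1-\|\mathbf x\|^2}},\qquad\|\mathbf x\|<1. \tag{5}$$

By Archimedes' theorem, $l^TX$ is uniform on $[-1,1]$ for every unit vector $l$. Fix $0<\epsilon\le1$, write $\zeta=S_1+iS_3$, and define $Z=1-V$ by

$$P(V>v\mid S)=\operatorname{Re}\frac{1-v}{1+\epsilon v\zeta},\qquad 0\le v\le1. \tag{6}$$

The right side equals $1$ at $v=0$ and $0$ at $v=1$. Its derivative is $-\operatorname{Re}\{(1+\epsilon\zeta)/(1+\epsilon v\zeta)^2\}$. Almost surely $|\zeta|<1$, so $\arg(1+\epsilon v\zeta)$ lies between $0$ and $\arg(1+\epsilon\zeta)\in(-\pi/2,\pi/2)$. The derivative is therefore negative, and (6) is a survival function.

The function $\operatorname{Re}\zeta^n$ is a homogeneous harmonic polynomial of degree $n$, with value $l_1^n$ at the point $(l_1,l_2,0)$. For a unit vector $l$, the Funk–Hecke formula gives $E(\operatorname{Re}\zeta^n\mid l^TX=t)=l_1^nP_n(t)$, where $P_n$ is the Legendre polynomial. With $r=\epsilon vl_1$, it follows that

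$$P(V>v\mid l^TX=t)=(1-v)\sum_{n\ge0}(-r)^nP_n(t)=\frac{1-v}{\sqrt{1+2rt+r^2}}.$$

Averaging over $t$ shows that $V$ is uniform. The false positive rate at threshold $t$ is $x=\frac12\int_t^1(1+2rs+r^2)^{-1/2}ds$, so

$$(1+r-2rx)^2=1+2rt+r^2.$$

Since $u=(1-t)/2$, this says that $u=x+rx(1-x)$. By (1), the ROC curve of $l^TX$ is

$$y=x+\epsilon\,l_1\,x(1-x)\quad\text{for every }v. \tag{7}$$

Thus $(X,Z)$ is a proper invariant system.

### 3.2. Uniqueness of the Distribution of the Variables

A variable is called unimodal if it has a density that is nondecreasing to the left of some point and nonincreasing to the right of it.

**Theorem 3.1.** *Suppose that $p\ge2$ and $E\|X\|<\infty$.*

*(i) In a proper invariant system, the vector $E(X\mid Z>c)-E(X\mid Z\le c)$ does not depend on $c$. Moreover, every combination $l^TX$ that is unimodal and not independent of $Z$ is uniformly distributed on an interval.*

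*(ii) Assume further that $l^TX$ is unimodal for all $l$ in a set of positive Lebesgue measure. Then some gold standard makes $(X,Z)$ a proper invariant system if and only if $p=2$ and an invertible affine image of $X$ has density (5).*

In the exceptional case, the curves also have a rigid form.

**Theorem 3.2.** *Let $(X,Z)$ be a proper invariant system in which $X$ has density (5). Then there are a unit vector $e$, a number $J>0$ and nested open discs $B(s)$, $0<s<J$, such that every unit vector $l$ with $l^Te>0$ satisfies*

$$\max d_l=J\,l^Te,\qquad\{1-2x:\ d_l(x)>s\,l^Te\}=\{l^T\mathbf x:\ \mathbf x\in B(s)\}.$$

(Both proofs are given in Appendix B.) Thus the functions $d_l$ are rescaled silhouettes of one solid with circular horizontal sections. In (7) the solid is a paraboloid.

**Remark 3.3.** The unimodality assumption in Theorem 3.1(ii) holds for all log-concave densities, and for all elliptical densities when $p\ge3$. So no gold standard gives a proper invariant system with multivariate normal variables, or with multivariate $t_\nu$ variables when $\nu>1$. By part (i), a single informative variable with a normal, lognormal or gamma distribution already rules one out, provided that the others have finite means.

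### 3.3. When the Assumptions Are Relaxed

Neither the moment condition nor the shape condition in Theorem 3.1 can be dropped.

**Theorem 3.4.** *(a) Let $p\ge2$ and $0<\nu<1$, and let $X$ have the spherical $t_\nu$ distribution. For all sufficiently small $\epsilon>0$, there is a proper invariant system $(X,Z)$ with the curves (7).*

*(b) For every $p\ge3$, there is an invariant system in which $X$ is bounded, $X$ has a spherically symmetric density, and no ROC curve crosses the diagonal.*

(The proof is given in Appendix C.) All combinations are unimodal in both parts. In (a), the moments of order less than $\nu$ are finite, so no moment of order below one suffices in Theorem 3.1.

## 4. Illustrations

**Constant areas.** Invariance of the area is much weaker than invariance of the curve. Let $X$ have any distribution, take $g$ with $|g|\le1$ and $Eg(X)=0$, and set

$$P(V\le v\mid X)=v+v(1-v)g(X).$$

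This is a Farlie–Gumbel–Morgenstern type construction. For every combination, $w(u,v)=E\{g(X)1(U\le u)\}$ is free of $v$. Hence so is $AUC=\frac12+\int_0^1w\,du$, and $AUC_I$ does not depend on the weight function. By (4), however, the curve is cut-invariant only if $w\equiv0$.

**Curves that are not concave.** If $d$ is smooth on $[0,1]$ and vanishes at both ends, then $R=x+\epsilon d$ satisfies (3) for small $\epsilon$. So a cut-invariant curve may have hooks and may cross the diagonal. On the other hand, its slope can never jump upward at a point above the diagonal, because $\Lambda$ would jump upward there.

## 5. Conclusion and Discussion

For one variable, cut-invariance is a flexible model. Any concave ROC curve can be combined with any continuous margins through (2), and $AUC_I$ then equals the ordinary AUC for every weight function.

For all linear combinations at once, the model is very restrictive. Under the assumptions of Theorem 3.1(ii), the only possible distribution of the variables is (5), up to an affine map. With three or more such variables and proper curves, the curve of some combination must change with the cutting point, unless the variables are independent of the gold standard.

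Two questions are not settled here. We do not know whether unimodality can be removed from Theorem 3.1(ii). Also, Theorem 3.2 gives a necessary form for the curves, and we have not determined which families of discs occur.

## Appendix A: Proof of Theorem 2.1

For $0<v<1$, the map $u_v(t)=(1-v)x(t)+vy(t)$ is an increasing bi-Lipschitz bijection of $[0,1]$. By (1), $\Gamma_v=\Gamma$ is equivalent to (2), which proves uniqueness.

Now define $C$ by (2), together with $C(u,0)=0$ and $C(u,1)=u$. It has the boundary values of a copula. For almost every $u=u_v(t)$, we have $0\le\partial_uC\le1$ and

$$\operatorname{logit}\partial_uC(u,v)=\operatorname{logit}v+\log\lambda(t). \tag{8}$$

So $C$ is a copula if and only if, whenever $0<v<v'<1$,

$$\partial_uC(u,v)\le\partial_uC(u,v')\quad\text{for almost every }u. \tag{9}$$

If $x(t)=y(t)$, then $u_v(t)=t$ for all $v$, and (8) gives (9) at almost all such points. Replacing $Z$ by $-Z$ exchanges $x$ and $y$. It therefore suffices to consider a maximal interval $I$ on which $y>x$. Every $u_v$ maps $I$ onto itself.

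For $u\in I$, define on the open interval $T_u=\{t:x(t)<u<y(t)\}\subset I$ the function

$$g_u(t)=\log\frac{u-x(t)}{y(t)-u}.$$

Then $u_v(t)=u$ is equivalent to $g_u(t)=\operatorname{logit}v$. By the Cauchy–Schwarz inequality,

$$-g_u'=\frac{x'}{u-x}+\frac{y'}{y-u}\ \ge\ k:=\frac{(\sqrt{x'}+\sqrt{y'})^2}{y-x}\ \ge2. \tag{10}$$

For fixed $t$, the infimum of $-g_u'(t)$ over $u\in(x(t),y(t))$ equals $k(t)$.

*Sufficiency.* Suppose that $\Lambda$ is nonincreasing off a null set $N$. By (10), $\log\lambda+g_u$ is nonincreasing on $T_u\setminus N$. If $u=u_v(t)=u_{v'}(t')$ with $v<v'$, then $t'<t$, and for almost every $u$ both points avoid $N$. Hence (8) gives (9).

*Necessity.* If $C$ is a copula, then $\partial_uC(u,v)=P(V\le v\mid U=u)$ for almost every $(u,v)$. By (10), $g_u$ has a Lipschitz inverse. So Fubini's theorem and (8) show that, for almost every $u\in I$, the function $\log\lambda+g_u$ is nonincreasing on $T_u$ off a null set. Choose a countable dense set of such $u$. The corresponding intervals $T_u$ cover $I$.

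It follows that, up to a null set, $I$ consists of three consecutive intervals, possibly empty, on which $\lambda=\infty$, $0<\lambda<\infty$ and $\lambda=0$, respectively. Inside the middle interval, $\log\lambda$ has a version of locally bounded variation. It satisfies $d\log\lambda\le-g_u'\,dt$ on $T_u$ for each chosen $u$. The singular part of $d\log\lambda$ is thus nonpositive. Taking the infimum over the chosen $u$ shows that its density is at most $k$. Hence $\Lambda$ is nonincreasing.

Finally, a concave curve has $y\ge x$ and nonincreasing $\lambda$, so it satisfies the condition. ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

Theorem 3.1 rests on three lemmas. The third uses a single-crossing argument of the kind familiar from total positivity (Karlin, 1968).

**Lemma B.1.** *Let $(Y,Z)$ be cut-invariant with a strictly concave curve. Let $\delta$ be the maximum of $y-x$ on the curve, and put $A(a,v)=\int_a^1w(u,v)\,du$. For $0<v<v'<1$:*

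*(a) $w(u,v')/w(u,v)$ is strictly increasing in $u\in(0,1)$;*

*(b) $|\log\{w(u,v')/w(u,v)\}|\le\delta/\min(u,1-u)$;*

*(c) $A(a,v')-A(a,v)=\frac12\int_v^{v'}w(a,s)^2ds$ for $0\le a\le1$.*

**Proof.** The invertible linear map $(x,y)\mapsto((1-s)x+sy,\ y-x)$ carries the region between the curve and the diagonal onto the region under $w(\cdot,s)$. So $w(\cdot,s)$ is strictly concave, vanishes at $0$ and $1$, and takes values in $(0,\delta]$ in between. In particular, $|\partial_uw|\le\delta/\min(u,1-u)$.

By (4), for almost every $u$,

$$\log\frac{w(u,v')}{w(u,v)}=-\int_v^{v'}\partial_uw(u,s)\,ds.$$

The left side is continuous in $u$, so (a) and (b) follow. Integrating (4) over $[a,1]\times[v,v']$ gives (c). ∎

**Lemma B.2.** *In a proper invariant system with $E\|X\|<\infty$, the vector $\beta(v)=E(X\mid V\le v)-E(X\mid V>v)$ is a nonzero constant $\beta$. For $l\neq0$, the combination $l^TX$ is independent of $Z$ exactly when $l^T\beta=0$.*

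**Proof.** Put $\omega_l(t,v)=P(l^TX>t\mid V\le v)-P(l^TX>t\mid V>v)$. This is the function $w$ of $l^TX$, evaluated at $u=P(l^TX>t)$, and

$$l^T\beta(v)=\int\omega_l(t,v)\,dt. \tag{11}$$

So $l^T\beta(v)$ is positive, zero or negative according as the curve of $l^TX$ is strictly concave, diagonal or strictly convex. The diagonal case means that $l^TX$ is independent of $Z$. By the Cramér–Wold theorem, this does not hold for all $l$. Thus $\{l:l^T\beta(v)>0\}$ is a half-space that does not depend on $v$. We may therefore write $\beta(v)=b(v)e$, with a fixed unit vector $e$ and $b(v)>0$.

Since $p\ge2$, there is a nonzero $l_0$ orthogonal to $e$. Put $T=l_0^TX$, $\xi=e^TX$ and $T_\epsilon=T+\epsilon\xi$ for $\epsilon>0$, and write $\omega_\epsilon$ for $\omega_{l_0+\epsilon e}$. Fix $v,v'\in(0,1)$ and put $\kappa=1/\min(v,1-v)$. Because $\omega_{l_0}\equiv0$,

$$0\le\omega_\epsilon(t,v)\le\kappa\,E\,|1(T_\epsilon>t)-1(T>t)|. \tag{12}$$

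As $T$ has a continuous distribution, $\delta_\epsilon=\sup_t\omega_\epsilon(t,v)$ tends to $0$ with $\epsilon$.

For $0<\eta<1/2$, choose $K=[t_1,t_2]$ with $P(T<t_1)=P(T>t_2)=\eta$. For small $\epsilon$, we have $\eta/2\le P(T_\epsilon>t)\le1-\eta/2$ on $K$. Lemma B.1(b) then gives

$$\omega_\epsilon(t,v')\ge \exp(-2\delta_\epsilon/\eta)\,\omega_\epsilon(t,v),\qquad t\in K.$$

Outside $K$, (12) gives

$$\int_{K^c}\omega_\epsilon(t,v)\,dt\le\kappa\epsilon\,E\{|\xi|\,1(T\notin K\text{ or }T_\epsilon\notin K)\}.$$

By (11), the integrals of $\omega_\epsilon(\cdot,v)$ and $\omega_\epsilon(\cdot,v')$ over the real line are $\epsilon b(v)$ and $\epsilon b(v')$. Divide by $\epsilon$ and let $\epsilon\to0$. Dominated convergence yields

$$b(v')\ge b(v)-\kappa\,E\{|\xi|\,1(T\notin K)\}.$$

Letting $\eta\to0$ gives $b(v')\ge b(v)$. Since $v$ and $v'$ are arbitrary, $b$ is constant. ∎

**Lemma B.3.** *Let $(Y,Z)$ be cut-invariant with a strictly concave curve, and let $Y$ be integrable and unimodal. If $E(Y\mid V\le v)-E(Y\mid V>v)$ does not depend on $v$, then $Y$ is uniform on an interval.*

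**Proof.** Let $f$ be the density of $Y$, and put $h(u)=1/f(F_Y^{-1}(1-u))$. By a change of variables as in (11), the mean difference equals $\int_0^1w(u,v)h(u)\,du$.

By unimodality, $h$ is nonincreasing on $(0,u_0)$ and nondecreasing on $(u_0,1)$ for some $u_0\in[0,1]$. So, almost everywhere,

$$h(u)=h_*+\int1(u<a)\,m_-(da)+\int1(u>a)\,m_+(da).$$

Here $h_*\ge0$, and $m_-$ and $m_+$ are nonnegative measures on $(0,1)$, carried by $\{a\le u_0\}$ and $\{a\ge u_0\}$ respectively. The mean difference is then a sum of three nonnegative terms, each of which must be finite:

$$h_*A(0,v)+\int\{A(0,v)-A(a,v)\}\,m_-(da)+\int A(a,v)\,m_+(da).$$

By Lemma B.1(c), $A(0,v)$ is constant. Comparing the values at $v=1/4,\ 1/2,\ 3/4$ and using Lemma B.1(c) again, we obtain

$$\int K_j\,dm_+=\int K_j\,dm_-<\infty,\qquad j=1,2, \tag{13}$$

where

$$K_1(a)=\int_{1/4}^{1/2}w(a,s)^2ds,\qquad K_2(a)=\int_{1/2}^{3/4}w(a,s)^2ds.$$

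Both functions are positive on $(0,1)$. If $u_0\in\{0,1\}$, one of the two measures is zero, and by (13) so is the other.

Suppose that $0<u_0<1$. By Lemma B.1(a), $K_2(a)/w(a,1/2)^2$ is strictly increasing and $K_1(a)/w(a,1/2)^2$ is strictly decreasing. So $K_2/K_1$ is strictly increasing, and

$$D=K_2-\frac{K_2(u_0)}{K_1(u_0)}K_1$$

is negative to the left of $u_0$ and positive to the right. By (13),

$$0\le\int D\,dm_+=\int D\,dm_-\le0.$$

Hence both measures are concentrated at $u_0$, and by (13) their masses agree.

In every case $h$ is constant almost everywhere, so $Y$ is uniform. ∎

**Proof of Theorem 3.1.** Part (i) follows from Lemmas B.2 and B.3, after replacing $l$ by $-l$ if the curve is convex. Sufficiency in (ii) was shown in Section 3.1, since invertible affine maps preserve proper invariant systems.

For necessity, discard the hyperplane $l^T\beta=0$. By (i), $l^TX$ is uniform for all $l$ in a set of positive measure. This set spans $\mathbb R^p$, so $X$ is bounded. Its covariance matrix is nonsingular, because all combinations have continuous distributions. After an affine map, we may assume that $X$ has mean zero and covariance matrix $I/3$.

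For $l$ in a set of positive measure, $E(l^TX)^k$ now equals $\|l\|^k/(k+1)$ for even $k$ and $0$ for odd $k$. These are polynomial identities in $l$, so they hold for all $l$. Thus $l^TX$ is uniform on $[-1,1]$ for every unit vector $l$.

The next step is the known argument for spherical copulas (see Perlman and Wellner, 2011). We have $\|X\|\le1$ almost surely and $E\|X\|^2=p/3$. Therefore $p\le3$, and $\|X\|=1$ almost surely if $p=3$.

It remains to exclude $p=3$. By (1), for a unit vector $l$, the control group distribution of $l^TX$ is that of $1-2x-2v\,d_l(x)$ with $x$ uniform on $(0,1)$. Hence

$$E\{(l^TX)^n\mid V>v\}=\int_0^1\{1-2x-2v\,d_l(x)\}^n\,dx. \tag{14}$$

Take $n=2$ and sum over an orthonormal basis containing a vector $e$ with $d_e\not\equiv0$. If $p=3$, the left sides sum to $1$ for every $v$. On the right, the coefficient of $v^2$ is at least $4\int d_e^2>0$, a contradiction.

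So $p=2$, and the Cramér–Wold theorem identifies the distribution of $X$ as (5). ∎

**Proof of Theorem 3.2.** For each $v$, the left side of (14) is a homogeneous polynomial of degree $n$ in $l$. The same is then true of the coefficient of each power of $v$ on the right. Thus, on the unit circle,

$$\int d_l^n\,dx\qquad\text{and}\qquad\int(1-2x)\,d_l^n\,dx$$

agree with homogeneous polynomials of degrees $n$ and $n+1$.

In particular, $\int d_l\,dx=\gamma\,l^Te$ for some $\gamma>0$ and some unit vector $e$. Since $d_l$ is concave or convex, $|d_l|\le2\gamma|l^Te|$. Both polynomials are therefore divisible by $(l^Te)^n$.

For $l^Te>0$, put $g_l=d_l/l^Te$, which takes values in $[0,2\gamma]$. For every $n\ge0$, the integral $\int g_l^n\,dx$ is free of $l$, and $\int(1-2x)g_l^n\,dx$ is linear in $l$. A finite signed measure on a compact interval is determined by its moments. So the same two statements hold with $1(g_l>s)$ in place of $g_l^n$.

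It follows that $J=\max g_l$ is free of $l$. For $0<s<J$, the set $\{1-2x:g_l(x)>s\}$ is an open interval, by concavity. Its length is free of $l$ and its midpoint is linear in $l$. It is therefore the projection of a fixed disc $B(s)$. The discs are nested because their projections are. ∎

## Appendix C: Proof of Theorem 3.4

The *projection* of an integrable function $\sigma$ on a unit vector $l$ is the function $t\mapsto\int_{l^T\mathbf x=t}\sigma$. We use the following range theorem for the Radon transform (Helgason, 1999, Chapter I, Section 2).

> Let $\rho(l,t)$ be smooth, vanish for $|t|\ge L$, and satisfy $\rho(-l,-t)=\rho(l,t)$. Suppose that, for each $k\ge0$, $\int t^k\rho(l,t)\,dt$ agrees on the unit sphere with a homogeneous polynomial of degree $k$. Then the $\rho(l,\cdot)$ are the projections of a smooth function supported in $\|\mathbf x\|\le L$.

We also need a decay estimate that does not require these moment conditions.

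**Lemma C.1.** *Let $0<\nu<1$. Let $\rho(a,t,v)$ be real and smooth on $[-1,1]\times\mathbb R\times[0,1]$, with $\rho(-a,-t,v)=\rho(a,t,v)$, $\int\rho\,dt=0$ and*

$$|\partial_a^i\partial_v^j\partial_t^k\rho|\le M_{ijk}\,\epsilon\,(1+|t|)^{-1-\nu-k}\quad\text{for all }i,j,k.$$

*Then there are real functions $\sigma_v$ on $\mathbb R^p$, continuously differentiable in $v$, whose projection on each unit vector $l$ is $\rho(l_1,\cdot,v)$. They satisfy*

$$|\sigma_v(\mathbf x)|+|\partial_v\sigma_v(\mathbf x)|\le M\epsilon\,(1+\|\mathbf x\|)^{-p-\nu},$$

*where $M$ depends only on $p$, $\nu$ and the $M_{ijk}$.*

**Proof.** The constant $M$ may change from line to line. Define

$$\Psi(\tau l)=\int e^{i\tau t}\rho(l_1,t,v)\,dt,\qquad\tau\in\mathbb R,\ \|l\|=1.$$

The hypotheses make $\Psi$ well defined on $\mathbb R^p$, and $\Psi(-\xi)=\overline{\Psi(\xi)}$. Since $\rho$ has integral zero,

$$|\Psi(\tau l)|\le\int\min(2,|\tau t|)\,|\rho|\,dt\le M\epsilon|\tau|^\nu.$$

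Integration by parts also gives $|\Psi(\tau l)|\le M\epsilon|\tau|^{-p-1}$.

Applying $\tau^k\partial_\tau^k$ replaces $\rho$ by $(-1)^k\partial_t^k(t^k\rho)$. This function and its derivatives in $a$ have integral zero and satisfy bounds of the same form. In polar coordinates, we conclude that for every multi-index $\alpha$,

$$|\partial^\alpha\Psi(\xi)|\le M_\alpha\epsilon\,\|\xi\|^{-|\alpha|}\min(\|\xi\|^\nu,\|\xi\|^{-p-1}).$$

Let $\sigma_v$ be the inverse Fourier transform of $\Psi$, and split $\Psi$ by a smooth dyadic partition of unity. After $p+1$ integrations by parts, the piece with $\|\xi\|\asymp2^j$ contributes at most

$$M\epsilon\,2^{jp}\min(2^{j\nu},2^{-j(p+1)})\,(1+2^j\|\mathbf x\|)^{-p-1}.$$

Summing over $j\in\mathbb Z$ gives the bound on $\sigma_v$. The same argument applied to $\partial_v\rho$ bounds $\partial_v\sigma_v$.

Finally, $\sigma_v$ is integrable, and its projection on $l$ has Fourier transform $\Psi(\tau l)$. This projection is therefore $\rho(l_1,\cdot,v)$. ∎

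**Proof of Theorem 3.4.** Both parts use the same construction. Let $X$ have a spherically symmetric density $\mu$, and let $\bar F$ be the survival function of $X_1$. Let $d\ge0$ be smooth on $[0,1]$ and not identically zero, with $d(0)=0$ and $d(1-x)=d(x)$.

For small $|r|$, the relation $W(x+rd(x),r)=d(x)$ defines a smooth function $W(u,r)$ for $u\in[0,1]$. It vanishes wherever $d(u)=0$, and $W(1-u,-r)=W(u,r)$. Put

$$\omega(a,t,v)=\epsilon a\,W(\bar F(t),\epsilon va),\qquad\rho=-\partial_t\omega.$$

Then $\rho(-a,-t,v)=\rho(a,t,v)$ and $\int\rho\,dt=0$.

Suppose that $\sigma_v$ has the projections $\rho(l_1,\cdot,v)$ and satisfies

$$|\sigma_v|+|\partial_v\sigma_v|\le\mu. \tag{15}$$

Then

$$P(V\le v\mid X)=v+v(1-v)\,\sigma_v(X)/\mu(X)$$

is nondecreasing in $v$ and defines a distribution function on $[0,1]$. The variable $V$ is uniform, because $\int\sigma_v=0$. Put $Z=1-V$.

At threshold $t$, the combination $l^TX$ has $y-x=\omega(l_1,t,v)$ and $x=\bar F(t)-v\,\omega(l_1,t,v)$. By the definition of $W$, its ROC curve is $y=x+\epsilon l_1d(x)$ for every $v$. It remains to arrange (15).

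*(a)* Take $d(x)=x(1-x)$. The $k$th derivative of the $t_\nu$ density is $O((1+|t|)^{-1-\nu-k})$, so Lemma C.1 applies with constants free of $\epsilon$. Since $\mu(\mathbf x)\asymp(1+\|\mathbf x\|)^{-p-\nu}$, (15) holds for small $\epsilon$.

*(b)* We first construct a compactly supported spherical density $\mu$, bounded away from zero on $\|\mathbf x\|\le2$, whose projection equals

$$\alpha(1+t^{-2})\qquad\text{for }\tfrac12\le|t|\le2, \tag{16}$$

with some $\alpha>0$.

Choose $c_0$ so that $c_0\|\mathbf x\|^{-p-1}$ has integral $t^{-2}$ over a hyperplane at distance $|t|$ from the origin. Let $1/c_L$ be the volume of the $(p-1)$-dimensional ball of radius $L$, and put

$$\mu_L(\mathbf x)=\{c_0\max(\|\mathbf x\|,\tfrac14)^{-p-1}+c_L\}\,1(\|\mathbf x\|\le L).$$

For $1/4<|t|<L$, its projection is

$$f_L(t)=t^{-2}+(1-t^2/L^2)^{(p-1)/2}-c'\int_L^\infty r^{-3}(1-t^2/r^2)^{(p-3)/2}dr,$$

where $c'$ depends only on $p$. So $f_L\to1+t^{-2}$ with all derivatives on $1/3\le|t|\le3$ as $L\to\infty$.

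Let $\chi$ be an even smooth cutoff supported in $1/3<|t|<3$ and equal to one on $1/2\le|t|\le2$. By the range theorem, $\chi\cdot(1+t^{-2}-f_L)$ is the projection of a smooth radial function supported in $\|\mathbf x\|\le3$. By Fourier inversion, this radial function tends to zero uniformly as $L\to\infty$. Adding it to $\mu_L$ for large $L$ and normalizing gives $\mu$.

The form (16) is chosen because it integrates to the transformation $t\mapsto t-1/t$ of Boole (1857). With $u_\pm=\bar F(\pm1)$, we have

$$\bar F(t)=u_\pm-\alpha(t-1/t)\qquad\text{for }\pm t\in[\tfrac12,2].$$

Let $q=\bar F^{-1}$. For $|s|\le3/2$, the numbers $q(u_+-\alpha s)$ and $q(u_--\alpha s)$ are the two roots of $t^2-st-1=0$. The sum of their $k$th powers is thus a polynomial $N_k(s)$ of degree at most $k$.

Take a nonzero, even, smooth $d_0\ge0$ supported in $(-1,1)$. Set $d(u_\pm-\alpha s)=\alpha d_0(s)$ for $|s|\le1$, and $d=0$ elsewhere. Then $\rho$ is smooth and vanishes unless $1/2<|t|<2$. For small $|r|$,

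$$G_k(r):=\int_0^1q(x+rd(x))^k\,dx=\text{const}+\alpha\int_{-1}^1N_k(s-rd_0(s))\,ds$$

is a polynomial of degree at most $k$. By symmetry, $G_k(-r)=(-1)^kG_k(r)$.

For uniform $x$, the variable $q(x+\epsilon vl_1d(x))$ has survival function $\bar F-v\,\omega(l_1,\cdot,v)$. Therefore

$$v\int t^k\rho(l_1,t,v)\,dt=G_k(0)-G_k(\epsilon vl_1).$$

The right side is a combination of powers $l_1^j$ with $j\le k$ and $k-j$ even. Multiplying each by $\|l\|^{k-j}$ makes it homogeneous of degree $k$. The moment conditions of the range theorem thus hold for $v>0$, and by continuity for $v=0$.

An integrable function is determined by its projections. So the functions $\sigma_v$ of Lemma C.1 are supported in $\|\mathbf x\|\le2$, where $\mu$ is bounded away from zero. Hence (15) holds for small $\epsilon$. Since $d\ge0$, none of the curves $y=x+\epsilon l_1d(x)$ crosses the diagonal. ∎
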